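# The exact tail condition for the model-based Cox bootstrap with one heavy-tailed covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-based bootstrap for Cox regression draws event times from the Breslow step function, so bootstrap samples contain ties even when the data do not. We show that these ties determine how far its first-order validity extends. We consider a correctly specified model of fixed dimension with independent, identically distributed covariate vectors and independent censoring on a finite horizon. One covariate $X^{(1)}$ has a positive coefficient and an arbitrary distribution, and the others have an exponential moment. The partial likelihood estimator is then always asymptotically normal. The bootstrap, with ties handled by Breslow's rule, Efron's rule or random ordering, is consistent if and only if $x^2\,\mathbb P(X^{(1)}>x)\to0$. For regularly varying tails of index $\nu>1$, we derive the limit law of the error caused by ties. When $1<\nu<2$, percentile and studentized intervals for the first coefficient have coverage tending to zero, while the Wald interval remains valid. This can happen even when the Cox–Lasso selects the true model with probability tending to one. Omitting one rounding step restores validity for every distribution of $X^{(1)}$.

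**Keywords:** Bootstrap failure; Breslow estimator; Cox regression; Heavy tails; Post-selection inference; Tied event times.

## 1 Introduction

Confidence intervals in the proportional hazards model (Cox, 1972) usually rest on the normal approximation to the partial likelihood estimator. The model-based bootstrap of Hjort (1985), compared with other schemes by Burr (1994), replaces this approximation by simulation from the fitted model.

Schemet, Groll and Friedrich-Welz (2026a) apply this bootstrap to the unpenalized refit after Cox–Lasso selection. They prove first-order validity under standard Cox regularity conditions and consistent selection. The same generator underlies their empirical study of re-selection (2026b). Their argument starts from the consistency of three plug-in quantities: the coefficient, the baseline cumulative hazard and the censoring distribution.

For independent, identically distributed covariates, the classical regularity conditions require $\mathbb E\,\|X\|^2e^{b^\top X}<\infty$ for $b$ near the true coefficient (Andersen and Gill, 1982, Theorem 4.1). It is natural to ask how much of this is needed. In particular, one might expect the bootstrap to work whenever the estimator is asymptotically normal and the three plug-in quantities are consistent.

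Two lines of earlier work bear on this question. The tie approximations of Breslow (1974) and Efron (1977) can attenuate coefficients when the data are heavily tied (Hertz-Picciotto and Rockhill, 1997). Separately, the bootstrap of a heavy-tailed mean has a random limit (Athreya, 1987; Knight, 1989), and Giné and Zinn (1989) give necessary conditions for its validity. For the mean, however, the bootstrap and the normal approximation fail together.

In this manuscript, we show that they separate in Cox regression. We allow one covariate with a nonzero coefficient to have any distribution, keep the others light-tailed, and assume independent censoring. The normal approximation then always holds, whereas the bootstrap needs exactly a weak second-moment condition on the high-risk tail. Its validity therefore extends far beyond exponential moments, but not to every model in which the Wald interval works. To our knowledge, neither direction of this equivalence was known.

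The cause is simple. Suppose that one individual dominates the risk set when it fails. The Breslow jump gives it a fitted cumulative hazard close to one, so in the bootstrap it survives that time with probability close to $e^{-1}$. It then fails at the next available time, possibly tied with an individual of far lower risk. Such a tie lowers the score by about the whole covariate gap between the two.

Section 2 describes the model and the procedures. Section 3 states the results, Section 4 gives an explicit example, and Section 5 discusses limitations. Complete proofs are in Supporting Information A.

## 2 Methods

### 2.1 Cox regression with one unrestricted covariate

We observe $n$ independent copies $(W_i,\delta_i,X_i)$ of $W=T\wedge C$, $\delta=\mathbb 1(T\le C)$ and $X\in\mathbb R^s$, where
$$\mathbb P(T>t\mid X)=\exp\{-\Lambda_0(t)e^{X^\top\beta^\circ}\},\qquad 0\le t\le\tau .$$
The model does not change with $n$. Write $X=(X^{(1)},Z)$ and $X_i=(x_i,Z_i)$, and let $e_1$ be the first unit vector. We assume the following.

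**(A1)** $X$ is not concentrated on an affine hyperplane, $\beta_1^\circ>0$, and $\mathbb E\,e^{c\|Z\|}<\infty$ for some $c>0$.

**(A2)** $\Lambda_0$ is continuous, with $\Lambda_0(0)=0$ and $\Lambda_0(\tau)<\infty$. The censoring time $C\le\tau$ is independent of $(X,T)$, $\rho=\mathbb P(C=\tau)>0$, and $\Lambda_0(C)>0$ almost surely.

No moment of $X^{(1)}$ is assumed, and $Z$ may depend on $X^{(1)}$ or be absent. A negative first coefficient is covered by changing the sign of $X^{(1)}$.

Let $\ell$, $U=\nabla\ell$ and $H=-\nabla^2\ell$ be the log partial likelihood, score and observed information, and let $\hat\beta$ maximize $\ell$. With $\eta=X^\top\beta^\circ$, the population information is
$$I=\int_0^\infty \mathbb P\{\Lambda_0(C)\ge u\}\Big\{m_2(u)-\frac{m_1(u)^{\otimes2}}{m_0(u)}\Big\}\,du,\qquad m_r(u)=\mathbb E\big[X^{\otimes r}e^{\eta}\exp(-ue^{\eta})\big].$$

### 2.2 Model-based bootstrap and the treatment of ties

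Let $t_1<t_2<\cdots$ be the observed event times and $R_k$ the risk set at $t_k$. The Breslow estimator is
$$\hat\Lambda_0(t)=\sum_{t_k\le t}\frac1{S_k(\hat\beta)},\qquad S_k(b)=\sum_{j\in R_k}e^{b^\top X_j}.$$

**Algorithm 1.** Keep the covariates fixed.

1. Draw independent standard exponential variables $E_i^*$ and set $T_i^\dagger=E_i^*e^{-\hat\beta^\top X_i}$. Independently, draw $C_i^*$ from the Kaplan–Meier estimator of the censoring distribution.
2. *Model-based bootstrap.* Set $T_i^*=\inf\{t:\hat\Lambda_0(t)\ge T_i^\dagger\}$, with $\inf\emptyset=\infty$. Fit the Cox model to the $T_i^*$ censored at $C_i^*$, obtaining $\beta^*$.
3. *Untied bootstrap.* Alternatively, fit the Cox model to the $T_i^\dagger$ censored at $\hat\Lambda_0(C_i^*)$, obtaining $\beta^\dagger$.

Steps 1 and 2 are the generator of Schemet et al. (2026a). Step 3 uses the invariance of the partial likelihood under increasing changes of time, which Loughin (1995) also exploited for resampling. Any estimator is set to zero if no maximizer exists.

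Let $R_k^*$ be the bootstrap risk set at $t_k$, let $D_k\subset R_k^*$ contain those who fail there, and put $d_k=|D_k|$. Step 2 maximizes
$$\ell^*(b)=\sum_k\sum_{i\in D_k}\Big\{b^\top X_i-\log\sum_{j\in R_k^*}c_{ij}e^{b^\top X_j}\Big\},\tag{1}$$
where $c_{ij}=1$ for $j\notin D_k$. For $j\in D_k$ we consider three rules.

- *Breslow:* $c_{ij}=1$. This is the likelihood displayed by Schemet et al. (2026a).
- *Efron:* $c_{ij}=r_i/d_k$, where $r_i$ enumerates $D_k$ by $1,\dots,d_k$.
- *Random ordering:* each $D_k$ is ordered uniformly at random, and $c_{ij}=\mathbb 1(j\text{ does not precede }i)$.

For $u\in(\hat\Lambda_0(t_k-),\hat\Lambda_0(t_k)]$, we have $\hat\Lambda_0(C_j^*)\ge u$ exactly when $C_j^*\ge t_k$. Hence the untied likelihood $\ell^\dagger$ also has the form (1), with $D_k$ ordered by the $T_i^\dagger$. The corresponding scores and information matrices are $U^*,H^*$ and $U^\dagger,H^\dagger$.

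### 2.3 Confidence intervals

Let $\widehat{\mathrm{se}}_j^2=(H(\hat\beta)^{-1})_{jj}$, and define $\mathrm{se}_j^*$ in the same way from $H^*(\beta^*)$. The Wald interval is $\hat\beta_j\pm z_{1-\alpha/2}\widehat{\mathrm{se}}_j$. The percentile interval lies between the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $\beta_j^*$. The studentized interval is
$$[\hat\beta_j-\hat q_{1-\alpha/2}\widehat{\mathrm{se}}_j,\ \hat\beta_j-\hat q_{\alpha/2}\widehat{\mathrm{se}}_j],$$
where $\hat q$ denotes conditional quantiles of $(\beta_j^*-\hat\beta_j)/\mathrm{se}_j^*$. The untied intervals are defined analogously.

## 3 Theoretical results

We write $\mathcal D_n$ for the data and $\Rightarrow_P$ for conditional weak convergence in probability. Unconditional statements about bootstrap quantities refer to the joint law of the data and one bootstrap sample.

### 3.1 Bootstrap validity and failure in fixed dimension

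The first theorem is the benchmark against which the model-based bootstrap is judged.

**Theorem 3.1 (The estimator and the untied bootstrap).** *Assume (A1) and (A2). Then $I$ is finite and positive definite, $\hat\Lambda_0$ is uniformly consistent on $[0,\tau]$, and*
$$\sqrt n(\hat\beta-\beta^\circ)\Rightarrow N(0,I^{-1}),\qquad \mathcal L\big(\sqrt n(\beta^\dagger-\hat\beta)\mid\mathcal D_n\big)\Rightarrow_P N(0,I^{-1}).$$
*The Wald interval and the untied percentile and studentized intervals have coverage tending to $1-\alpha$.*

*Proof sketch.* The full proof is in Section A.2. An event time determines the first covariate up to a light-tailed error. The usual martingale argument therefore applies after centering at a function of time. ∎

**Theorem 3.2 (Exact condition for bootstrap validity).** *Assume (A1) and (A2), and use any one of the three tie rules. Then*
$$\mathcal L\big(\sqrt n(\beta^*-\hat\beta)\mid\mathcal D_n\big)\Rightarrow_P N(0,I^{-1})\tag{2}$$
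*if and only if*
$$x^2\,\mathbb P(X^{(1)}>x)\to0\qquad(x\to\infty).\tag{3}$$
*Under (3), the percentile and studentized intervals have coverage tending to $1-\alpha$.*

*Proof sketch.* The full proof is in Sections A.3–A.5. We show that $U^*=U^\dagger-\Delta e_1$ up to a controlled error, where $\Delta\ge0$ sums covariate gaps within ties. Under (3), both $\Delta$ and the error are $o_p(\sqrt n)$. If (3) fails, then along a subsequence a gap of order at least $\sqrt n$ lies within a tie with probability bounded away from zero. ∎

To describe the error caused by ties, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and let $B_k$ be Bernoulli$(e^{-1})$ variables. Put $\varepsilon_k=1$ for the Breslow and Efron rules, and let $\varepsilon_k$ be Bernoulli$(1/2)$ for random ordering. The process and all these variables are independent. Define
$$\Xi=\sum_{k\ge1}\big(\Gamma_k^{-1/\nu}-\Gamma_{k+1}^{-1/\nu}\big)B_k(1-B_{k+1})\varepsilon_k .$$
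Almost surely, $0<\Xi\le\Gamma_1^{-1/\nu}$.

**Theorem 3.3 (Limit law and zero coverage).** *In the setting of Theorem 3.2, suppose that $\mathbb P(X^{(1)}>x)$ is regularly varying with index $-\nu<0$. Choose $a_n$ with $n\mathbb P(X^{(1)}>a_n)\to1$.*

*(a) If $\nu>1$, then, in distribution as random probability measures,*
$$\mathcal L\Big(\frac n{a_n}(\beta^*-\beta^\dagger)\,\Big|\,\mathcal D_n\Big)\ \longrightarrow\ \mathcal L\big(-\Xi\,I^{-1}e_1\mid\Gamma_1,\Gamma_2,\dots\big).$$

*(b) If $1<\nu<2$, the percentile and studentized intervals have coverage tending to zero for every $j$ with $(I^{-1})_{j1}\ne0$, and in particular for $j=1$.*

*(c) If $\nu<1$, then $\mathbb P(\beta^*\in\Theta)\to0$ for every compact $\Theta\subset\{b:b_1>0\}$.*

*Proof sketch.* The full proof is in Section A.6. The variable $B_k$ records whether the individual with the $k$th largest covariate survives its own observed event time in the bootstrap. It is tied with the next individual when $B_k(1-B_{k+1})=1$. ∎

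### 3.2 Extension to the sparse Cox–Lasso setting

Now let $M^\circ=\{1,\dots,s\}$ be the active set among $p=p_n$ candidates. Following Schemet et al. (2026a), a set $\widehat M$ is selected once, and the refit and all bootstrap fits use that set. On the event $\widehat M=M^\circ$, this is Algorithm 1. Theorems 3.1–3.3 therefore hold after any selection rule with $\mathbb P(\widehat M=M^\circ)\to1$. The coverage statements then also hold conditionally on selection of the variable concerned.

The next theorem shows that heavy tails do not prevent consistent selection.

**Theorem 3.4 (Selection stability without a tail condition).** *Assume (A1) and (A2), with all $s$ coefficients nonzero. Add $p-s$ inactive covariates that have mean zero, are bounded by one in absolute value, and are jointly independent of $(X,T,C)$. Suppose that $p\to\infty$ and $\log p\le\sqrt n$. Let $\widehat M$ be the support of a maximizer of $n^{-1}\ell(b)-\gamma_n\|b\|_1$ over $\mathbb R^p$, where $\gamma_n=8\sqrt{(\log p)/n}$. Then $\mathbb P(\widehat M=M^\circ)\to1$.*

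The proof is in Section A.7.

## 4 Explicit example

Take $s=1$, $\beta^\circ=1$, $\Lambda_0(t)=t$ and $C=\tau=1$, with $\mathbb P(X^{(1)}>x)=x^{-3/2}$ for $x\ge1$. Add $n^2$ independent random signs as inactive covariates.

With the penalty of Theorem 3.4, the Cox–Lasso selects exactly the active variable with probability tending to one. The refit has error of order $n^{-1/2}$, and its Wald interval is asymptotically correct. All three plug-in quantities are consistent.

Nevertheless, $a_n=n^{2/3}$, so the bootstrap replicates fall below $\hat\beta$ by an amount of order $n^{-1/3}$. With probability tending to one, the percentile interval lies entirely below $\beta^\circ$ and the studentized interval lies entirely above it. The untied intervals, computed from the same random draws, have the nominal limiting coverage.

## 5 Discussion

Under (A1) and (A2), the validity theorems of Schemet et al. (2026a) extend, for a fixed active set, to condition (3) and no further. A finite second moment suffices, and the low-risk tail of $X^{(1)}$ plays no role. Models violating (3) have $\mathbb E\,e^{X^\top\beta^\circ}=\infty$, so they do not contradict results obtained under the classical conditions.

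Outright failure requires extreme hazard ratios, but the mechanism also operates under (3). For $\nu>2$, Theorem 3.3(a) gives a displacement of $n^{1/\nu-1/2+o(1)}$ standard errors. Efron's rule leaves its limit law unchanged, and random ordering only halves the conditional mean of the limit. The untied bootstrap removes the displacement at no extra cost.

We have not treated several heavy-tailed covariates, covariate-dependent censoring, or exact discrete-time likelihoods. The interval based on the bootstrap standard deviation is also not covered, since it depends on bootstrap moments.

## Supporting Information A: Proofs

### A.1 Conventions

Put $L=\log n$. Fix a compact convex set $\Theta\subset\{b_1>0\}$ with $\beta^\circ$ in its interior. The positive constants $\kappa$ and $c$ depend only on the model and $\Theta$, and may change between occurrences. Bounds $O(\cdot)$ are uniform over individuals, event times and $b\in\Theta$, for large $n$.

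By (A1), almost surely the empirical law of the $X_i$ converges weakly to the law of $X$, and eventually
$$\max_i\|Z_i\|\le\kappa L,\qquad n^{-1}\sum_i\|Z_i\|^4\le\kappa .$$
We work with such covariate sequences. In particular, $b^\top X_i=b_1x_i+O(L)$.

We repeatedly use the following fact.

**(N)** Let $f$ be smooth and concave. Suppose that $-\nabla^2f/n\to I$ uniformly on the ball of radius $L^{-4}/2$ about $b_0$, and that $\nabla f(b_0)/n=o(L^{-4})$. Then $f$ has a unique maximizer, equal to $b_0+\{I^{-1}+o(1)\}\nabla f(b_0)/n$.

Indeed, the outward derivative is negative on the boundary of the ball, and integrating the Hessian gives the expansion.

**Lemma A.1.** *Let $c_i\in\{0\}\cup[1/n,1]$, not all zero, and let $z=\max\{x_i:c_i>0\}$. Let $P_b$ give $X_i$ mass proportional to $c_ie^{b^\top X_i}$. Then, for $r\le3$,*
$$\log\sum_ic_ie^{b^\top X_i}=b_1z+O(L),\qquad \mathbb E_{P_b}\|X-ze_1\|^r=O(L^r).$$

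*Proof.* Compare every term with one for which $x_i=z$. This gives the first claim and the bound $P_b(X^{(1)}<z-u)\le n^\kappa e^{-cu}$, which implies the second. ∎

Consequently, every log partial likelihood considered here has third derivatives $O(nL^3)$ on $\Theta$.

### A.2 Proof of Theorem 3.1

**Lemma A.2.** *Fix the covariate sequence and let $\theta_n\to\beta^\circ$. Let the event times be $T_i=E_ie^{-\theta_n^\top X_i}$, with independent standard exponential $E_i$. Censor them independently by a law $G_n$, supported in a fixed bounded interval, that converges weakly to the law of $\Lambda_0(C)$. Then $I$ is finite and positive definite, $U(\theta_n)/\sqrt n\Rightarrow N(0,I)$, and $H(b)/n\to_pI$ uniformly on $\|b-\theta_n\|\le L^{-4}$.*

*Proof.* Let $Y_i(u)$ be the at-risk indicator, and put $\lambda_i(u)=Y_i(u)e^{\theta_n^\top X_i}$ and $S=\sum_i\lambda_i$. Let $\bar X(u)$ and $V(u)$ be the mean and covariance of the $X_i$ under the weights $\lambda_i/S$. With $M_i$ the compensated counting processes,
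$$U(\theta_n)=\sum_i\int(X_i-\bar X)\,dM_i,\qquad \langle U\rangle=\int VS\,du,\qquad H(\theta_n)-\langle U\rangle=\sum_i\int V\,dM_i .$$

Set $\mu(u)=-e_1(\log u)/\theta_{n,1}$. Then $\|X_i-\mu(T_i)\|\le\kappa(|\log E_i|+\|Z_i\|)$. For $r\in\{2,4\}$, Jensen's inequality and the compensation formula give
$$\begin{aligned}\mathbb E\int_0^\epsilon\sum_i\lambda_i\|X_i-\bar X\|^r\,du&\le2^r\,\mathbb E\int_0^\epsilon\sum_i\lambda_i\|X_i-\mu\|^r\,du\\&\le\kappa\sum_i\mathbb E\big[(|\log E_i|+\|Z_i\|)^r\,\mathbb 1(T_i\le\epsilon)\big].\end{aligned}$$
For $r=4$ and $\epsilon=\infty$, the bound is $O(n)$. This proves Lyapunov's condition for $U/\sqrt n$, and also $H(\theta_n)-\langle U\rangle=O_p(\sqrt n)$.

For $r=2$, the Cauchy–Schwarz inequality bounds the expected contribution of $[0,\epsilon]$ to $\operatorname{tr}\langle U\rangle/n$ by $\kappa\{n^{-1}\sum_i\mathbb P(T_i\le\epsilon)\}^{1/2}$. The average converges to $\mathbb E\{1-\exp(-\epsilon e^\eta)\}$, which vanishes as $\epsilon\to0$.

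For $u\ge\epsilon$ and $r\le2$, the independent variables $\lambda_i(u)X_i^{\otimes r}$ have second moments at most $\kappa_\epsilon(1+\|Z_i\|^4)$. This holds because $\|X_i\|\le\kappa(|\theta_n^\top X_i|+\|Z_i\|)$ and $(1+v^4)e^{2v}\exp(-\epsilon e^v)$ is bounded in $v$. By weak convergence and uniform integrability, their average converges in mean square to $\mathbb P\{\Lambda_0(C)\ge u\}m_r(u)$ for almost every $u$.

Moreover, $\operatorname{tr}(VS)/n\le n^{-1}\sum_i\lambda_i\|X_i\|^2$ is bounded in mean square, uniformly in $u\ge\epsilon$. We may therefore integrate over $u\ge\epsilon$ and then let $\epsilon\to0$. This shows that $I$ is finite and that $\langle U\rangle/n\to_pI$. The matrix $I$ is positive definite because every tilted law in its definition is equivalent to the law of $X$.

Convergence of the predictable variation and Lyapunov's condition imply the normal limit, by Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). The bound on third derivatives extends the convergence of $H/n$ to the stated ball. ∎

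On the time scale $\Lambda_0$, the data are such a sample, with $\theta_n=\beta^\circ$. Lemma A.2 and (N) give the claims about $\hat\beta$ and the Wald interval.

With probability tending to one, at least $cn$ individuals with $\|X_i\|\le\kappa$ remain at risk until $\tau$. Then $S_k(b)\ge cn$ for all $k$ and $b\in\Theta$. The error of the Breslow estimator evaluated at $\beta^\circ$ is then a martingale with predictable variation $O(1/n)$. By Lenglart's inequality it is uniformly $o_p(1)$. By Lemma A.1,
$$\|\nabla\{1/S_k(b)\}\|\le\kappa\,\frac{|\log S_k(b)|+L}{S_k(b)}\le\frac{\kappa L}n .$$
Replacing $\beta^\circ$ by $\hat\beta$ thus costs $O_p(L/\sqrt n)$, and $\hat\Lambda_0$ is uniformly consistent.

The Kaplan–Meier estimator of the law of $C$ is uniformly consistent on $[0,\tau]$, because $T$ is independent of $C$, has no atoms in $[0,\tau]$, and exceeds $\tau$ with positive probability (Stute and Wang, 1993). Hence the conditional law of $\hat\Lambda_0(C^*)$ converges weakly, in probability, to that of $\Lambda_0(C)$.

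Along subsequences on which these convergences are almost sure, Lemma A.2 applies to the untied sample with $\theta_n=\hat\beta$. Together with (N), it proves the remaining claims. ∎

### A.3 Location and size of the ties

From now on we work on an event, of probability tending to one, on which the following hold.

- All $E_i$ and $E_i^*$ lie in $[n^{-2},n]$, where the $E_i$ generate the data as in Lemma A.2.
- $\|\hat\beta-\beta^\circ\|\le L^{-4}$.
- Some individual with $\|X_i\|\le\kappa$ has an observed event, and some individual with $\|X_i\|\le\kappa$ has $T_i^*=\infty$ and $C_i^*=\tau$.

By the first property, if $j$ is at risk when $i$ fails, in the data or in the untied sample, then $x_j\le x_i+\kappa L$.

Let $y_k$ be the first covariate of the individual observed to fail at $t_k$. For every $i$, whether at risk or not, define
$$h_{ik}(b)=e^{b^\top X_i}/S_k(b),\qquad h_{ik}=h_{ik}(\beta^\circ),\qquad \hat h_{ik}=h_{ik}(\hat\beta).$$
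Lemma A.1 gives
$$\log h_{ik}(b)=b_1(x_i-y_k)+O(L),\qquad\|\nabla\log h_{ik}(b)\|\le|x_i-y_k|+\kappa L.\tag{4}$$
Thus $|\log h_{ik}(b)-\log h_{ik}|\le\kappa\|b-\beta^\circ\|(|\log h_{ik}|+L)$. For $\|b-\beta^\circ\|\le L^{-4}$, it follows that
$$\begin{cases}h_{ik}(b)\le n^{-2}&\text{if }h_{ik}<n^{-3},\\ h_{ik}(b)=h_{ik}\{1+O(L^{-3})\}&\text{if }n^{-3}\le h_{ik}\le n^3,\\ h_{ik}(b)\ge n^2&\text{if }h_{ik}>n^3.\end{cases}\tag{5}$$

We have $T_i^*\le t_k$ exactly when $E_i^*\le\sum_{l\le k}\hat h_{il}$, and this sum lies between $\hat h_{ik}$ and $n\hat h_{ik}$. By (4), there is a constant $\kappa_0$ such that
$$T_i^*\le t_k\ \Longrightarrow\ x_i\ge y_k-\kappa_0L,\qquad\quad T_i^*>t_k\ \text{ or }\ i\in R_k\ \Longrightarrow\ x_i\le y_k+\kappa_0L.\tag{6}$$

Put $w_i=e^{X_i^\top\beta^\circ}$ and $\xi_i=\mathbb 1(C_i=\tau)$. Given all covariates, all censoring times, the earlier events and $t_k$, the individual failing at $t_k$ is $i\in R_k$ with probability $h_{ik}$. The discrete martingales below refer to this filtration and are stopped after the last event.

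**Lemma A.3.** *With probability tending to one, $\max_kd_k\le\kappa L^3$.*

*Proof.* Divide the individuals into bins according to $\log w_i$, using intervals of length $1/L$.

*(i) Fitted and observed numbers of survivors.* Fix a nonempty bin $\mathcal B$ with largest weight $\omega$. Let $r_k$ count its members with $\xi_i=1$ who are not among the first $k$ failures. Put $q=\lceil L\rceil$, $\Lambda_k=\sum_{l\le k}1/S_l(\beta^\circ)$ and
$$\Phi_k=e^{-q\omega\Lambda_k}\prod_{m=1}^q\frac{r_0+m}{r_k+m},\qquad\Phi_0=1 .$$
The count drops at step $k$ with probability at most $r_{k-1}\omega/S_k(\beta^\circ)$. A drop multiplies the product by $1+q/r_{k-1}$. The expected multiplier is therefore at most $1+q\omega/S_k(\beta^\circ)$, so $\Phi_k$ is a nonnegative supermartingale.

By the maximal inequality, $\sup_k\Phi_k\le e^{2q}$ except with probability $n^{-2}$. Every factor of the product is at least $(r_0+q)/(r_k+q)$. Also, $|\mathcal B|\le\kappa(r_0+q)$ except with probability $n^{-2}$, by a binomial tail bound. Hence, with probability tending to one, simultaneously for all bins and all $k$,
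$$|\mathcal B|\,e^{-\omega\Lambda_k}\le\kappa(r_k+L).$$

For $i\in\mathcal B$, (5) gives $\sum_{l<k}\hat h_{il}\ge\min\{n^2,(1-2/L)\omega\Lambda_{k-1}-1\}$. In addition, $u^{1-2/L}\le e^2(u+1/n)$ for $0\le u\le1$, and $r_{k-1}\le|\mathcal B\cap R_k|$. Therefore
$$\sum_{i\in\mathcal B}\exp\Big(-\sum_{l<k}\hat h_{il}\Big)\le\kappa\big(|\mathcal B\cap R_k|+L\big).\tag{7}$$

*(ii) Expected size of a tie.* Given the data, the expected number of $i$ with $T_i^*=t_k$ is at most
$$\sum_i\exp\Big(-\sum_{l<k}\hat h_{il}\Big)\min(1,\hat h_{ik}).$$
Within a bin, $\|X_i-X_j\|=O(L)$, so the $\hat h_{ik}$ agree up to a constant factor. By (7), a bin contributes at most $\kappa(\sum_{i\in\mathcal B\cap R_k}\hat h_{ik}+L)$. Since $\sum_{i\in R_k}\hat h_{ik}=1$, it suffices to show that only $O(L^2)$ bins matter.

By (4), individuals with $x_i<y_k-\kappa L$ contribute at most one in total. Let $y'$ be the smallest $x_i>y_k+\kappa_0L$ with $\xi_i=1$, or $\infty$ if there is none. If $y'$ is finite, (6) shows that this individual failed at some $t_l<t_k$. Individuals with $x_i>y'+\kappa L$ then have $\hat h_{il}\ge n$, and they also contribute at most one in total.

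The individuals strictly between $y_k+\kappa_0L$ and $y'$ form a run of zeros of $\xi$ in the order of the $x_i$. With probability tending to one, all such runs have length $O(L)$. The remaining individuals lie in two intervals of length $O(L)$ and thus occupy $O(L^2)$ bins.

The expected number is therefore $O(L^3)$ for every $k$. The $T_i^*$ are conditionally independent, so Bernstein's inequality and a union bound complete the proof. ∎

### A.4 The effect of ties on the score

Let $\pi_k(b)$ be the fraction of the weight $S_k^*(b)=\sum_{j\in R_k^*}e^{b^\top X_j}$ carried by $D_k$. Call $D_k$ *wide* if $\max_{j\in D_k}x_j>y_k+\kappa_1L$. By (6), we can fix $\kappa_1>\kappa_0$ so large that every wide set has $\pi_k\ge1/2$ throughout $\Theta$.

For $i\in D_k$, let $z_i=\max\{x_j:j\in D_k,\ c_{ij}>0\}$. Define
$$Q(y)=\#\{i\text{ in wide sets}:x_i<y<z_i\},\qquad\Delta(v)=\int_{-\infty}^vQ(y)\,dy .$$
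Thus $\Delta=\Delta(\infty)$ is the sum of $z_i-x_i$ over all members of wide sets. Finally, let $N(y)=\#\{i:x_i>y\}$. For a deterministic level $A=A_n\ge L$, put $J=A+N(A)$.

**Lemma A.4.** *With probability tending to one, uniformly on $\Theta$,*
$$\|U^*(b)-U^\dagger(b)+\Delta e_1\|\le\kappa L^4J,\qquad\|H^*(b)-H^\dagger(b)\|\le\kappa L^5J.\tag{8}$$
*For deterministic $v=v_n\ge0$, there are variables $G_v\ge0$ with $\mathbb E\,G_v\le\kappa v$ such that, with probability tending to one,*
$$\Delta(v)\le\kappa L^4J+G_v.\tag{9}$$

*Proof.* *(i) One event.* Consider the term of (1) belonging to $i\in D_k$. By (6), the largest first covariate in its denominator is $z_i+O(L)$. By Lemma A.1, the term has gradient $-(z_i-x_i)e_1+O(L)$ and Hessian $O(L^2)$. The corresponding untied term has gradient $O(L)$ and Hessian $O(L^2)$. If $D_k$ is not wide, then $z_i-x_i=O(L)$.

Suppose that $\pi_k\ge1/2$. After removing the contribution to $-\Delta e_1$, the tied and untied gradients differ by $O(L\pi_k)$. The Hessians differ by $O(L^2\pi_k)$.

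Suppose instead that $\pi_k<1/2$, so that $D_k$ is not wide. Let $P$ be the weighted law on $R_k^*\setminus D_k$. It is at most twice the weighted law on $R_k^*$, so its $r$th moments about $y_ke_1$ are $O(L^r)$. The tied and the untied term each use a mixture of $P$ with a law on $D_k$. The latter has mixing weight at most $\pi_k$ and is supported within $O(L)$ of $y_ke_1$. The means and covariances of the two mixtures therefore again differ by $O(L\pi_k)$ and $O(L^2\pi_k)$.

*(ii) Summation.* At most $N(A)$ sets $D_k$ contain an individual with $x_i>A$. Let $k_0$ index the first other nonempty set, if there is one. By (6), $\log S_{k_0}^*\le\kappa A$. We have $S_{k+1}^*\le(1-\pi_k)S_k^*$. Also $(1-\pi_k)S_k^*\ge c$ for every $k$, because an individual with bounded covariates remains until $\tau$. Hence
$$\sum_k\pi_k\le N(A)-\sum_{k\ge k_0}\log(1-\pi_k)\le\kappa J .$$
Together with step (i) and Lemma A.3, this proves (8). It also shows that there are at most $\kappa J$ wide sets.

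*(iii) Levels near the data.* Call $y$ *clear* if $y>A$ and $|y-x_i|>\kappa_0L$ for all $i$. By (6), the intervals $(y_k+\kappa_0L,\max_{j\in D_k}x_j)$ belonging to wide sets are disjoint and lie above $-\kappa$. For $i$ in a wide set, the part of $(x_i,z_i)$ outside the corresponding interval has length at most $2\kappa_0L$. These parts contribute $O(L^4J)$ in total.

The levels above $-\kappa$ that are not clear have Lebesgue measure $O(LJ)$. Each lies in at most one of the disjoint intervals, where it is counted at most $\kappa L^3$ times. Thus all levels that are not clear contribute $O(L^4J)$ to $\Delta$.

*(iv) Clear levels.* For clear $y$, let $k=k(y)$ be the first index with $y_k<y$. By (6), bootstrap events before $t_k$ involve only individuals above $y$, and those after $t_k$ involve only individuals below $y$. Hence
$$Q(y)\le\#\{i:x_i<y,\ T_i^*=t_k\}.\tag{10}$$

By the choice of $k$, the set $R_k$ contains every $j$ with $x_j<y$ and $\xi_j=1$. Let the sums below range over individuals below $y$. By (5), the conditional mean of the right side of (10) is at most
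$$\sum_i\min(1,\hat h_{ik})\le1+2\sum_i\min(1,h_{ik})\le1+4\sum_i\frac{w_i}{w_i+\sum_{j\ne i}\xi_jw_j}.$$
Given the covariates, the last sum has expectation
$$\rho^{-1}\,\mathbb E\sum_i\frac{\xi_iw_i}{\sum_j\xi_jw_j}\le\rho^{-1},$$
with the convention $0/0=0$. Let $G_v$ be the integral of the right side of (10) over the clear levels in $[0,v]$, set to zero outside the event of Section A.3. Then $\mathbb E\,G_v\le(1+4/\rho)v$, which proves (9). ∎

### A.5 Proof of Theorem 3.2

Write $\bar F(x)=\mathbb P(X^{(1)}>x)$.

*Sufficiency.* Under (3), $\max_ix_i^+=o_p(\sqrt n)$. With $A=n^{1/3}$, we have $J=O_p(n^{1/3})$. Since $Q$ vanishes above $\max_i x_i$, (9) with $v=\epsilon\sqrt n$ and arbitrary $\epsilon>0$ gives $\Delta=o_p(\sqrt n)$.

By (8), $U^*(\beta^\dagger)=o_p(\sqrt n)$ and $\sup_\Theta\|H^*-H^\dagger\|=o_p(n)$. Then (N) gives $\beta^*-\beta^\dagger=o_p(n^{-1/2})$ and $H^*(\beta^*)/n\to_pI$. Theorem 3.1 now implies (2) and the coverage claims.

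*Necessity.* Suppose that $u_m^2\bar F(u_m)\ge\delta_0>0$ for a sequence $u_m\to\infty$.

*(i) Choice of sample sizes.* Choose $v=v_m\in(0,u_m]$ with
$$v^3\bar F(v)\ge\tfrac12\sup_{0<y\le u_m}y^3\bar F(y)\ge\tfrac12\delta_0u_m .$$
Then $v\to\infty$ and $v^2\bar F(v)\ge\delta_0/2$. Take $n=\lceil1/\bar F(v)\rceil$. Along this sequence,
$$v\ge c\sqrt n,\qquad n\bar F(v)\ge1,\qquad n\bar F(y)\le4(v/y)^3\quad(0<y\le v).$$
With $A=v^{3/4}$, it follows that $L^4J=O_p(L^4v^{3/4})=o_p(v)$.

*(ii) A tie across a large gap.* We have $\mathbb P\{N(v)\ge1\}\ge1-e^{-1}$ and $\mathbb E\,N(v/2)\le32$. With probability at least $1/10$, therefore, $1\le N(v)\le N(v/2)\le63$. In that case $(v/2,v)$ contains an open interval of length $v/128$ that is free of the $x_i$. Its midpoint $y$ is clear for large $n$. Put $k=k(y)$.

Among the individuals above $y$, let $i$ have the smallest fitted weight $e^{\hat\beta^\top X_i}$. There are at most 63 observed events before $t_k$, all from individuals above $y$. Hence $\sum_{l<k}\hat h_{il}\le63$, and $T_i^*\ge t_k$ has conditional probability at least $e^{-63}$.

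By (6), all members of $R_k$ lie below $y$. Since $\sum_{j\in R_k}\hat h_{jk}=1$, at least one of them has $T_j^*\le t_k$ with conditional probability at least $1-e^{-1}$, independently of $T_i^*$. Take the smallest such index $j$.

By (6), these events force $T_i^*=T_j^*=t_k$. Independently, $C_i^*=C_j^*=\tau$ with probability tending to $\rho^2$. Under random ordering, $j$ precedes $i$ with probability $1/2$. When all this occurs, $D_k$ is wide and $z_j-x_j\ge v/128$. Consequently,
$$\liminf\mathbb P(\Delta\ge v/128)>0.\tag{11}$$

*(iii) Contradiction.* Suppose that (2) holds. Then $\beta^*-\hat\beta=O_p(n^{-1/2})$, and $U^*(\beta^*)=0$ with probability tending to one. Lemma A.2 and (8) give
$$\frac{e_1^\top U^\dagger(\hat\beta)}{\sqrt n}-\sqrt n\,e_1^\top I(\beta^*-\hat\beta)=\frac{\Delta+o_p(v)}{\sqrt n}.$$
Call the two terms on the left $\zeta_n$ and $\zeta_n'$. Both converge in law to $N(0,I_{11})$. Their difference is tight, so (11) forces $v=O(\sqrt n)$. Therefore $\zeta_n-\zeta_n'=\Delta/\sqrt n+o_p(1)$, with $\Delta\ge0$.

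The bounded variable $\arctan\zeta_n-\arctan\zeta_n'$ has mean tending to zero, and its negative part tends to zero in probability. Hence it tends to zero in probability. By tightness, so does $\zeta_n-\zeta_n'$. This gives $\Delta=o_p(\sqrt n)$, contradicting (11). ∎

### A.6 Proof of Theorem 3.3

Regular variation gives $a_n=n^{1/\nu+o(1)}$. With $A=n^{1/(1+\nu)}$, we have $\mathbb E\,J=n^{1/(1+\nu)+o(1)}$, so $L^5J=o_p(a_n\wedge n)$.

Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the order statistics, and label the individuals accordingly. For fixed $K$, the vector $(x_{(k)}/a_n)_{k\le K+2}$ converges in law to $(\Gamma_k^{-1/\nu})_{k\le K+2}$. This follows from the exponential representation of uniform order statistics, as used for the bootstrap of the mean by Knight (1989).

These order statistics are thus separated by much more than $L$. The first $K+1$ individuals have $\Lambda_0(T_{(k)})\to_p0$. Since $\Lambda_0(C)>0$, with probability tending to one they are uncensored and supply the first $K+1$ events, in order. Moreover, $\hat\Lambda_0(t_{K+1})\to_p0$, so with probability tending to one their bootstrap censoring times are at least $t_{K+1}$.

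For $k\le K+1$, the separation gives $\hat h_{(k),k}\to_p1$, and $\hat h_{(k),l}\to_p0$ for $l<k$. The conditionally independent indicators $B_{n,k}=\mathbb 1(T_{(k)}^*>t_k)$ therefore have success probabilities tending to $e^{-1}$.

By (6), for $k\le K$, individual $(k)$ fails at $t_k$ or $t_{k+1}$, and $D_{k+1}\subset\{(k),(k+1)\}$. Hence, with probability tending to one,
$$\Delta=\sum_{k\le K}(x_{(k)}-x_{(k+1)})B_{n,k}(1-B_{n,k+1})\varepsilon_k+\Delta(x_{(K+1)}).$$
Under random ordering, $\varepsilon_k$ indicates that $(k+1)$ is placed first in the tie.

Fix $\epsilon,\epsilon'>0$. By (9) with $v=\epsilon'a_n$,
$$\limsup_n\mathbb P\{\Delta(x_{(K+1)})>\epsilon a_n\}\le\mathbb P(\Gamma_{K+1}^{-1/\nu}\ge\epsilon')+\kappa\epsilon'/\epsilon .$$
The right side vanishes as $K\to\infty$ and then $\epsilon'\to0$. By Markov's inequality, the remainder is also negligible conditionally on the data. Therefore
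$$\mathcal L(\Delta/a_n\mid\mathcal D_n)\longrightarrow\mathcal L(\Xi\mid\Gamma_1,\Gamma_2,\dots)\quad\text{in distribution}.\tag{12}$$

*(a)* By (8), $U^*(\beta^\dagger)=-\Delta e_1+o_p(a_n)$ and $\sup_\Theta\|H^*-H^\dagger\|=o_p(n)$. For $\nu>1$ we have $a_n/n=o(L^{-4})$, so (N) yields
$$\beta^*-\beta^\dagger=-\frac{\Delta}{n}I^{-1}e_1+o_p(a_n/n),\qquad H^*(\beta^*)/n\to_pI .$$
The claim follows from (12).

*(b)* Here $a_n/\sqrt n\to\infty$, so $(n/a_n)(\beta_j^*-\beta_j^\circ)\Rightarrow-(I^{-1})_{j1}\Xi$. Suppose that $(I^{-1})_{j1}>0$; the other sign is symmetric. Since $\Xi>0$, we have $\mathbb P(\beta_j^*\ge\beta_j^\circ\mid\mathcal D_n)\to_p0$. The percentile interval thus lies below $\beta_j^\circ$ with probability tending to one.

The studentized bootstrap statistic tends to $-\infty$ in probability, and so do both of its quantiles. Since $(\hat\beta_j-\beta_j^\circ)/\widehat{\mathrm{se}}_j$ is tight, the studentized interval lies above $\beta_j^\circ$ with probability tending to one.

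*(c)* Enlarge $\Theta$ so that it is as in Section A.1. Each untied term has gradient $O(L)$, so $\sup_\Theta\|U^\dagger\|=O_p(nL)=o_p(a_n)$. By (8) and (12), $e_1^\top U^*<0$ throughout $\Theta$ with probability tending to one. No maximizer then lies in $\Theta$. ∎

### A.7 Proof of Theorem 3.4

We use the primal–dual witness argument of Wainwright (2009) and, as in Huang et al. (2013), a martingale bound for the score. Let $b^L$ be the Lasso solution restricted to $M^\circ$. By Lemma A.2 and concavity, it is unique with probability tending to one, and $\|b^L-\beta^\circ\|=O_p(\gamma_n)=o_p(L^{-4})$. In particular, its $s$ coordinates are nonzero.

For inactive $j$, the score $U_j(\beta^\circ)$ is a martingale with at most $n$ increments, each bounded by 2. Azuma's inequality gives $\max_{j>s}|U_j(\beta^\circ)|\le4\sqrt{n\log p}$ except with probability $2/p$.

Put $g_i(b)=\sum_{k:i\in R_k}h_{ik}(b)$. Then
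$$U_j(b^L)-U_j(\beta^\circ)=\sum_iX_i^{(j)}\{g_i(\beta^\circ)-g_i(b^L)\}.$$
The variable $g_i(\beta^\circ)$ is the discrete compensator of a process with at most one jump. Each of its tail sums therefore has conditional mean at most one, and expanding the square gives $\mathbb E\,g_i(\beta^\circ)^2\le2$. By (5),
$$|g_i(b^L)-g_i(\beta^\circ)|\le\kappa L^{-3}g_i(\beta^\circ)+1/n,$$
so the squared differences sum to $o_p(n)$.

These differences are independent of the inactive covariates. Hoeffding's inequality and a union bound give $\max_{j>s}|U_j(b^L)-U_j(\beta^\circ)|=o_p(\sqrt{n\log p})$. With probability tending to one, then, $\max_{j>s}|U_j(b^L)|<n\gamma_n$, and $b^L$ solves the full problem.

For any other solution $b$, concavity and the optimality conditions give
$$0\le\sum_j\{n^{-1}U_j(b^L)b_j-\gamma_n|b_j|\}.$$
Every summand is nonpositive, and it is negative if $j>s$ and $b_j\ne0$. Hence $b$ is supported on $M^\circ$ and equals $b^L$. ∎
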